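\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\theoremstyle{definition}
\newtheorem{myrmk}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\begin{center}
{\Large\bf On the Convergence of Alternating Minimization for Substochastic Inverse Eigenvalue Problems: A Short Proof}\\[0.1in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:} Liu, Yao and Zhang proposed an alternating minimization algorithm for the substochastic inverse eigenvalue problem with eigenvector constraints. Their main theorem states that the objective values converge, that the iterates have limit points, and that every limit point is a Karush-Kuhn-Tucker point and not a local maximum. We prove the whole theorem in about one page. A one-line recursion and the nonsingularity of a Vandermonde matrix show that the feasible level sets of the objective are compact. The three assertions then follow from the inequalities that define the algorithm. No determinant estimate and no bound on Lagrange multipliers is needed.

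\section{Introduction}

A nonnegative square matrix is stochastic when each of its rows sums to one. It is substochastic when no row sum exceeds one and some row sum is smaller. The inverse eigenvalue problem for either class asks for a member of the class with a prescribed spectrum, see \cite{chu-golub}.

In applied probability the eigenvectors matter as well. To represent a given distribution as the absorption time of a Markov chain with as few states as possible, one needs a substochastic matrix whose eigenvalues and eigenvectors are both compatible with the generating function. With this {\it minimal phase-type representation problem} in mind, Liu, Yao and Zhang \cite{LYZ} studied the substochastic inverse eigenvalue problem (SstIEP) under eigenvector constraints. They recast it as a nonconvex least squares problem in two matrices $A$ and $P$, and applied alternating minimization ({\bf AM}). Their main result \cite[Theorem 1]{LYZ} describes the limiting behavior of the algorithm.

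The general theory of two-block {\bf AM} describes limit points when they exist, see Grippo and Sciandrone \cite{grippo} and the survey \cite{gorski}. The difficulty here is their existence, since $P$ ranges over an unbounded polyhedron. In \cite{LYZ} the iterates are bounded through a lower estimate for an $n^2$-by-$n^2$ Gram determinant, which takes a perturbation, a Schur complement and repeated use of Minkowski's determinant inequality. The Karush-Kuhn-Tucker ({\bf KKT}) conditions are then reached by selecting bounded multipliers along nested subsequences, and local maxima are excluded by constructing a nonsingular feasible direction. In a second paper \cite{LYZ2} the same authors prove convergence for general Jordan forms. According to its introduction, on which our comparison relies, boundedness is there derived from a representation theorem for solutions of quadratic programs and the study of an auxiliary quadratic function.

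In this paper we prove \cite[Theorem 1]{LYZ} without these tools. The constraints bound one linear combination of the rows of $P$, and the objective lets us pass from each bounded combination to another. After $n-1$ steps we have $n$ independent combinations, so $P$ is bounded. The lack of compact level sets is named as an obstacle in \cite{LYZ}; our argument shows that within the feasible region the level sets are compact.

The ingredients are classical. The matrix formed by the $n$ combinations is Kalman's observability matrix, and its use with Sylvester equations is well known in control theory, see de Souza and Bhattacharyya \cite{desouza}. Showing that a limit point is optimal in each block separately is a standard approach to two-block methods, see \cite{gorski,grippo}. Our contribution is to apply the first idea to the level sets of this problem, and to shorten the rest of the proof. The only result we quote is the textbook multiplier rule for affine constraints, which \cite{LYZ} also uses.

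As in \cite{LYZ}, vectors are rows, $\one$ is the all-ones vector, $I$ is the identity matrix, and $\zero$ is a zero vector or matrix. We write $\cR$ for the real line, $e_i$ for the $i$th unit vector, $P_{(i)}$ for the $i$th row of $P$, and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between vectors or matrices are entrywise.

Section \ref{formulation} recalls the problem. Section \ref{AM} states the algorithm and proves the theorem. Section \ref{conc} records what the proof gives for more general spectra.

\section{Problem Formulation}\label{formulation}

Let $n\geq 2$. The data in \cite{LYZ} are vectors $\lambda,\beta\in\cR^n$ with
\begin{align}
&1>\lambda_1>\lambda_2>\cdots>\lambda_n, \qquad \lambda_1>\max_{2\leq i\leq n}|\lambda_i|;\label{lambda}\\
&\beta\one^\top=1,\qquad \beta_i\neq 0 \ \mbox{ for } 1\leq i\leq n.\label{beta}
\end{align}
Put $\Lambda=\mathrm{diag}(\lambda)$ and
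\begin{align*}
\cA&=\{A\in\cR^{n\times n}: \ A\geq\zero,\ A\one^\top\leq\one^\top\},\\
\cP&=\{P\in\cR^{n\times n}: \ P\one^\top=\one^\top,\ \beta P\geq\zero\}.
\end{align*}
The polyhedron $\cA$ is compact and contains $\zero$ and $I$. The polyhedron $\cP$ contains $\one^\top e_1$, so it is nonempty.

\medskip
\noindent
{\bf Problem 1}: {\it Find $(A,P)\in\cA\times\cP$ with $PA=\Lambda P$, if such a pair exists.}
\medskip

In a solution the rows of $P$ are left eigenvectors of $A$. In the phase-type application, $A$ is the transition matrix among the transient states and $\beta P$ is the initial distribution. We do not assume that {\bf Problem 1} has a solution.

\section{AM Approach}\label{AM}

The solutions of {\bf Problem 1} are the feasible points of value zero in
\[
{\bf (OP)}:\qquad \min_{(A,P)\in\cA\times\cP}\ \cL(A,P),\qquad \cL(A,P)=\|PA-\Lambda P\|_F^2 .
\]
The algorithm of \cite{LYZ} starts from any $A_0\in\cA$ and performs two steps for each $\ell=0,1,2,\ldots$

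\medskip
\noindent
{\bf Step-a:} Let $P_\ell$ be any minimizer of $\cL(A_\ell,\cdot)$ over $\cP$.

\smallskip
\noindent
{\bf Step-b:} Let $A_{\ell+1}$ be any minimizer of $\cL(\cdot,P_\ell)$ over $\cA$.
\medskip

The following proposition makes the steps well defined and keeps the iterates bounded.

\begin{myprop}\label{compact}
For every $c\geq 0$, the set
$\cS_c=\{(A,P)\in\cA\times\cP: \cL(A,P)\leq c\}$
is compact.
\end{myprop}

\noindent
{\it Proof}: The set is closed, and both $A$ and $R=PA-\Lambda P$ are bounded on it. So is $\beta P$, whose entries are nonnegative and sum to $\beta P\one^\top=\beta\one^\top=1$. Multiplying $\Lambda P=PA-R$ on the left by $\beta\Lambda^k$ gives
\begin{equation}\label{recursion}
\beta\Lambda^{k+1}P=(\beta\Lambda^kP)A-\beta\Lambda^kR .
\end{equation}
By induction, $\beta P,\ \beta\Lambda P,\ldots,\beta\Lambda^{n-1}P$ are all bounded on $\cS_c$. These are the rows of $VP$, where $V=(\beta_j\lambda_j^{i-1})_{1\leq i,j\leq n}$. The fixed matrix $V$ is a Vandermonde matrix with distinct nodes multiplied by $\mathrm{diag}(\beta)$, so it is nonsingular by \eqref{lambda}-\eqref{beta}. Hence $P=V^{-1}(VP)$ is bounded on $\cS_c$. \hfill$\Box$

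\medskip

In particular, the minimum in {\bf Step-a} is attained: it can be sought in the nonempty compact set $\{P:(A_\ell,P)\in\cS_c\}$ with $c=\cL(A_\ell,\one^\top e_1)$. The minimum in {\bf Step-b} is attained because $\cA$ is compact.

Next we recall the multiplier rule for affine constraints, which needs no further constraint qualification (see \cite[Sections 12.4 and 12.6]{nocedal}). {\it Suppose that $x$ minimizes a continuously differentiable function $f$ subject to finitely many affine constraints $h_i=0$ and $g_j\leq 0$. Then there are $\mu_i\in\cR$ and $\nu_j\geq0$ such that}
\[
\nabla f(x)+\sum_i\mu_i\nabla h_i+\sum_j\nu_j\nabla g_j=\zero
\quad\mbox{\it and}\quad \nu_jg_j(x)=0\ \mbox{\it for all } j.
\]
If $P$ minimizes $\cL(A,\cdot)$ over $\cP$, the rule provides multipliers such that, for all $i,j$,
\begin{equation}\label{KKT-P}
\frac{\partial\cL}{\partial p_{ij}}(A,P)+\alpha_i-\widetilde\alpha_j\beta_i=0,\qquad
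\widetilde\alpha_j\geq0,\qquad \widetilde\alpha_j(\beta P)_j=0 .
\end{equation}
If $A$ minimizes $\cL(\cdot,P)$ over $\cA$, it provides multipliers such that, for all $i,j$,
\begin{equation}\label{KKT-A}
\begin{aligned}
&\frac{\partial\cL}{\partial a_{ij}}(A,P)+\pi_i-\widetilde\pi_{ij}=0,\qquad \pi_i\geq0,\qquad\widetilde\pi_{ij}\geq0,\\
&\pi_i\,(A_{(i)}\one^\top-1)=0,\qquad \widetilde\pi_{ij}a_{ij}=0 .
\end{aligned}
\end{equation}
No constraint involves both matrices, so the {\bf KKT} conditions of {\bf (OP)} consist of $(A,P)\in\cA\times\cP$ and \eqref{KKT-P}-\eqref{KKT-A}. We can now state the theorem.

\begin{mythm}[Liu, Yao and Zhang {\cite[Theorem 1]{LYZ}}]\label{main}
Let $\{(A_\ell,P_\ell):\ell\geq0\}$ be any sequence produced by {\bf Step-a} and {\bf Step-b}.
\begin{itemize}
\item[{\rm (i)}] The values $\cL(A_\ell,P_\ell)$ converge to a finite number $\cL_\infty$.
\item[{\rm (ii)}] The sequence has a limit point. Every limit point $(A_\infty,P_\infty)$ satisfies the {\bf KKT} conditions of {\bf (OP)}, and $\cL(A_\infty,P_\infty)=\cL_\infty$.
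\item[{\rm (iii)}] No limit point is a local maximum, strict or not, of $\cL$ on $\cA\times\cP$.
\end{itemize}
\end{mythm}

\begin{myrmk}
Part (i) is proved below exactly as in \cite{LYZ}. The second inequality in \eqref{block} and the expansion of $\cL$ along a segment also occur there, in the proof of (iii). We obtain \eqref{block} first, so that multipliers are needed only at the limit point. In (iii) we replace the construction of a nonsingular direction by a choice between $\zero$ and $I$.
\end{myrmk}

\noindent
{\it Proof} of {\bf Theorem \ref{main}}: (i) By the definition of the two steps,
\[
\cL(A_\ell,P_\ell)\geq\cL(A_{\ell+1},P_\ell)\geq\cL(A_{\ell+1},P_{\ell+1})\geq0 .
\]
So these values decrease to a common limit $\cL_\infty\geq0$.

(ii) The sequence stays in $\cS_c$ with $c=\cL(A_0,P_0)$, so it has a limit point by Proposition \ref{compact}. Let $(A_\infty,P_\infty)$ be any limit point. It lies in $\cA\times\cP$, and $\cL(A_\infty,P_\infty)=\cL_\infty$ by continuity. For all $P\in\cP$, $A\in\cA$ and $\ell\geq 0$,
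\[
\cL(A_\ell,P)\geq\cL(A_\ell,P_\ell)\geq\cL_\infty,\qquad
\cL(A,P_\ell)\geq\cL(A_{\ell+1},P_\ell)\geq\cL_\infty .
\]
Drop the middle terms and let $(A_\ell,P_\ell)\to(A_\infty,P_\infty)$ along a subsequence. This gives
\begin{equation}\label{block}
\cL(A_\infty,P)\geq\cL(A_\infty,P_\infty),\qquad
\cL(A,P_\infty)\geq\cL(A_\infty,P_\infty).
\end{equation}
Thus $P_\infty$ minimizes $\cL(A_\infty,\cdot)$ over $\cP$, and $A_\infty$ minimizes $\cL(\cdot,P_\infty)$ over $\cA$. Therefore \eqref{KKT-P} and \eqref{KKT-A} hold at $(A_\infty,P_\infty)$.

(iii) Since $P_\infty\one^\top=\one^\top$, we have $P_\infty\neq\zero$, so $P_\infty A_\infty$ cannot equal both $\zero$ and $P_\infty$. Choose $B\in\{\zero,I\}$ with $P_\infty B\neq P_\infty A_\infty$, and put $D=B-A_\infty$. For $0\leq t\leq1$ the matrix $A_\infty+tD$ lies in the convex set $\cA$, and
\[
\cL(A_\infty+tD,P_\infty)=\cL_\infty+bt+\|P_\infty D\|_F^2\,t^2
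\]
for a constant $b$. By \eqref{block}, $b\geq0$. As $P_\infty D\neq\zero$, the value exceeds $\cL_\infty$ for every $t\in(0,1]$. Hence $(A_\infty,P_\infty)$ is not a local maximum. \hfill$\Box$

\medskip

The proof is now complete. On the way to the theorem, \cite[Proposition 3]{LYZ} gives an explicit bound, independent of $A$, on the minimizers in {\bf Step-a}. We did not need one, but such a bound can also be read from \eqref{recursion}.

\begin{myrmk}
Let $A\in\cA$, and let $P$ minimize $\cL(A,\cdot)$ over $\cP$. With $\|\cdot\|_1$ and $\|\cdot\|_2$ the usual vector norms,
\begin{equation}\label{explicit}
\|P_{(i)}\|_1\leq\frac{2^{n-1}\big(1+2n(n-1)\|\beta\|_2\big)}{|\beta_i|\prod_{j\neq i}|\lambda_i-\lambda_j|},\qquad 1\leq i\leq n .
\end{equation}
Indeed, all $|\lambda_i|<1$, so $R=PA-\Lambda P$ satisfies
\[
\|R\|_F^2\leq\cL(A,\one^\top e_1)=\sum_{i=1}^n\|A_{(1)}-\lambda_ie_1\|_2^2\leq4n ,
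\]
and $\|\beta\Lambda^kR\|_1\leq\sqrt n\,\|\beta\|_2\|R\|_F\leq2n\|\beta\|_2$. Since $\|\beta P\|_1=1$ and $\|vA\|_1\leq\|v\|_1$ for every $v$, \eqref{recursion} gives $\|\beta\Lambda^kP\|_1\leq1+2nk\|\beta\|_2$. The polynomial $q_i(z)=\prod_{j\neq i}(z-\lambda_j)$ has degree $n-1$, and the absolute values of its coefficients sum to at most $2^{n-1}$. Now \eqref{explicit} follows from $\beta q_i(\Lambda)P=\beta_iq_i(\lambda_i)P_{(i)}$. \hfill$\Box$
\end{myrmk}

\section{Concluding Remarks}\label{conc}

We have derived the convergence theorem of \cite{LYZ} from the recursion \eqref{recursion} and the inequalities \eqref{block}. As in \cite{LYZ}, the theorem asserts neither that the whole sequence of iterates converges nor that its limit points are global minimizers.

The proof of Theorem \ref{main} uses two properties of the data: $\beta\one^\top=1$, and the linear independence of $\beta,\beta\Lambda,\ldots,\beta\Lambda^{n-1}$, which are the rows of $V$. The theorem therefore holds for every real matrix $\Lambda$, diagonal or not, and every $\beta$ with these two properties. This allows complex eigenvalues and nontrivial Jordan blocks. That case was left open in \cite{LYZ} and taken up by a different method in \cite{LYZ2}; here it needs no separate argument.

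\end{document}
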